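# The Convergence for Most Data of Underrelaxed Parallel Methods for Complementarity Problems with Z-Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the nonlinear multisplitting AOR method, with fixed parameters $0\le r\le1$ and $0<\omega\le1$, for a complementarity problem whose Z-function $F$ may have many solutions. The splittings have the usual monotonicity properties and a Lipschitz constant $\Lambda$. The nonnegative starting vector need only lie below some feasible vector $u$. The method can then cycle. We prove that the shifts $t\ge0$ for which it fails to converge for $F+t(1,\dots,1)^T$ form a set of measure at most $\Lambda\omega\|u\|_1$. For $\omega\le1/8$, outside a set of measure at most $34\Lambda\omega\|u\|_1$, the error obeys a geometric bound whose rate depends only on $\omega$ and the dimension. For $C^2$ splittings with positive diagonal derivatives, the nonconvergence set has measure $O(\omega^2)$. On intervals of shifts where the constraint is also inactive, the measure is $O(\omega^k)$ for $C^k$ splittings and is exponentially small for analytic ones. Examples depending on $\omega$ show that these powers are optimal, up to a logarithmic factor when $k\ge2$. They also show that, with an active constraint, bounds on derivatives of all orders do not improve the exponent 2.

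**Keywords**—Nonlinear complementarity problem, Nonlinear multisplitting, Z-function, Underrelaxation, Monotone dynamical system.

## 1. INTRODUCTION

For a mapping $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem NCP$(F)$ asks for a vector $x^*$ with
$$x^*\ge0,\qquad F(x^*)\ge0,\qquad (x^*,F(x^*))=0. \tag{1.1}$$
A vector satisfying the two inequalities is called feasible. The mapping is a Z-function if $F_m$ is nonincreasing in $x_j$ for $j\ne m$. Relaxation methods for this class go back to Rheinboldt [1], Moré [2] and Tamir [3]. Bai [4] unified them in the parallel nonlinear multisplitting AOR method. He proved convergence when the starting vector is feasible, and also when $F$ is a surjective M-function, in which case the solution is unique.

These results leave open what happens when there are several solutions and the starting vector is infeasible, as a warm start generally is. The iteration still preserves order, so one may hope for an analogue of Hirsch's theorem that almost all bounded trajectories of an irreducible cooperative differential equation approach the equilibria [5,6]. In discrete time that statement is false. Typical orbits of smooth strongly monotone maps converge only to cycles [7,8]. Hess and Poláčik [9] showed that typical convergence to fixed points survives small smooth perturbations of a map whose only linearly stable cycles are fixed points. These results are qualitative. They also require differentiability and strong monotonicity, and the constraint $x\ge0$ destroys both. Other related work treats convex monotone maps [10], and irreducible systems with random noise and vanishing step sizes [11].

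In this paper we determine how often the deterministic method with a fixed factor $\omega$ can fail. Let $e=(1,\dots,1)^T$, fix a starting vector $0\le x^0\le u$ with $u$ feasible, and apply the method to NCP$(F+te)$, $t\ge0$. We assume that the splittings are Lipschitz continuous and have the monotonicity properties of [4]. Let $\mathcal N$ be the set of shifts for which the iterates do not converge. Our bounds on its measure are as follows.

| Splittings | Upper bound | Examples |
|---|---|---|
| Lipschitz | $\Lambda\omega\lVert u\rVert_1$ | $c\,n\omega$ |
| $C^2$ or smoother | $Cn\omega^2$ | $c\,n\omega^2/\ln(1/\omega)$ |
| $C^k$, $k\ge2$, constraint inactive | $Cn\omega^k$ | $c\,n\omega^k/\ln(1/\omega)$ |
| Analytic, constraint inactive | $C\exp(-c/\omega)$ | |
| Concave | $\mathcal N$ is countable | |

The three middle rows assume positive diagonal derivatives, and $C$ depends on the bounds specified in Theorems 1 and 3. The rows with an inactive constraint concern small $\omega$ and a bounded interval of shifts. The examples depend on $\omega$ and cover the range in which the displayed quantity is bounded. They need $n$ to exceed a constant in the first row, and a multiple of $\ln(1/\omega)$ in the next two. We also prove a global linear error bound outside a set of measure $O(\Lambda\omega\|u\|_1)$. No irreducibility, uniqueness or nondegeneracy is assumed.

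The main observation is that a small shift of $F$ makes the new iterates lie, up to a small error, below an ever longer stretch of the old ones. A persistent oscillation therefore forces a steep drop in a bounded monotone function of $t$, and such drops are rare. The use of an ordered family of trajectories comes from Hirsch [5], and the drops are measured by F. Riesz's rising sun lemma. The interpolation argument for smooth problems adapts the discrete form of Neishtadt's averaging [12] due to Gelfreich and Vieiro [13]. The examples use the classical mechanism of phase locking.

## 2. THE MULTISPLITTING METHOD AND ITS HYPOTHESES

Inequalities, minima and upper limits of vectors are componentwise. We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Lebesgue outer measure of a subset of $\mathbb R$.

Let $J_1,\dots,J_\alpha$ cover $\{1,\dots,n\}$. Let $E_i$ be nonnegative diagonal matrices with sum $I$ whose $m$th diagonal entry vanishes for $m\notin J_i$. Let $f^{(i)}:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ satisfy $f^{(i)}(x;x)=F(x)$. The following hypotheses are in force throughout.

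**(H1)** Each $f^{(i)}_m(x;y)$ is continuous, nonincreasing in $x$ and in $y_j$ for $j\ne m$, and strictly increasing in $y_m$.

**(H2)** There is a feasible vector $u\neq0$ of NCP$(F)$ with $0\le x^0\le u$. We put
$$X=[0,u],\qquad R=\|u\|,\qquad U=\|u\|_1 .$$

**(H3)** There is $\Lambda>0$ such that, for $x,y,x',y'\in X$ with $y_m=y'_m$,
$$|f^{(i)}_m(x;y)-f^{(i)}_m(x';y')|\le\Lambda\max\{\|x-x'\|,\|y-y'\|\}.$$

Hypothesis (H1) is that of [4, Theorem 1], and it implies that $F$ is a Z-function. The method does not use $u$. If $F(\lambda e)\ge0$ for all large $\lambda$, then (H2) holds for every $x^0\ge0$.

**METHOD** (NMAOR$(r,\omega)$ of [4], applied to $F+te$). Let $r\in[0,1]$ and $\omega\in(0,1]$. Given $x\in X$, processor $i$ sets $\hat x^i_m=\bar x^i_m=x_m$ for $m\notin J_i$. For $m\in J_i$, in increasing order, it computes
$$\hat x^i_m=\min\bigl\{\xi\ge0:\ f^{(i)}_m(x;\bar x^i_1,\dots,\bar x^i_{m-1},\xi,x_{m+1},\dots,x_n)+t\ge0\bigr\} \tag{2.1}$$
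and $\bar x^i_m=r\hat x^i_m+(1-r)x_m$. With
$$G_t(x)=\sum_iE_i\hat x^i,\qquad H_t(x)=(1-\omega)x+\omega G_t(x),$$
the iterates are $x^0(t)=x^0$ and
$$x^{p+1}(t)=H_t(x^p(t)),\qquad p=0,1,2,\dots. \tag{2.2}$$

The underrelaxed nonlinear Jacobi and Gauss–Seidel methods are special cases. Our object of study is
$$\mathcal N=\{t\ge0:\ \{x^p(t)\}\text{ does not converge}\}.$$

One of our bounds needs a further hypothesis.

**(H4)** There are $K\ge0$ and $L\ge1$ such that the maps $x\mapsto\hat x^i$ are $L$-Lipschitz on $X$ for all $t\ge0$, and
$$f^{(i)}_m((1-s)a+sa')\ge(1-s)f^{(i)}_m(a)+sf^{(i)}_m(a')-\tfrac18K\|a-a'\|^2$$
for $a,a'\in X\times X$ and $s\in[0,1]$.

This holds when the $f^{(i)}$ are $C^2$ and $\partial f^{(i)}_m/\partial y_m\ge d>0$ on $X\times X$. Then $K$ bounds the second derivatives. Induction along the sweep gives $L=\max\{1,\Lambda/d\}^n$, and $L=\max\{1,\Lambda/d\}$ suffices when $r=0$.

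## 3. NOTATION AND PRELIMINARY LEMMAS

**Lemma 1.** *Let $t\ge0$.*

*(a) $G_t$ is well defined and maps $X$ continuously into $X$.*

*(b) If $x,y\in X$, $\varepsilon\ge0$, $y\le x+\varepsilon e$ and $t'\ge t+\Lambda\varepsilon$, then $G_{t'}(y)\le G_t(x)$.*

*(c) Every fixed point of $G_t$ solves NCP$(F+te)$. In particular, the iterates converge to a solution whenever $t\notin\mathcal N$.*

**Proof.** Each part is an induction on $m$.

(a) If the earlier arguments lie in $X$, the left side of the inequality in (2.1) is at least $F_m(u)+t\ge0$ at $\xi=u_m$. Hence $\hat x^i_m\in[0,u_m]$. This number is the unique solution of a scalar complementarity problem. Its graph as a function of $x$ is therefore closed, and compactness gives continuity.

(b) Suppose $\bar y^i_j\le\bar x^i_j+\varepsilon$ for $j<m$, where the sweep for $y$ uses $t'$. For $m\in J_i$, let $a$ and $b$ be the argument vectors in (2.1) for $x$ and $y$, both with $\xi=\hat x^i_m$. By (H1) and (H3),
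$$f^{(i)}_m(b)\ge f^{(i)}_m(\max\{a,b\})\ge f^{(i)}_m(a)-\Lambda\varepsilon\ge-t'.$$
Thus $\hat y^i_m\le\hat x^i_m$, and the induction continues. Multiplying by the weights and summing gives (b).

(c) Let $G_t(x)=x$, and suppose $\bar x^i_j=x_j$ for all $i$ and $j<m$. At $\xi=x_m$ the left side in (2.1) equals $F_m(x)+t$. If this is negative, then $\hat x^i_m>x_m$ for every $i$ with $m\in J_i$. If it is positive and $x_m>0$, then $\hat x^i_m<x_m$ for all these $i$. Both cases contradict $G_t(x)=x$. So the $m$th complementarity condition holds, and $\hat x^i_m=\bar x^i_m=x_m$. ∎

Put
$$g^p(t)=G_t(x^p(t)),\qquad \bar g(t)=\limsup_{p\to\infty}g^p(t),\qquad \Phi(t)=\sum_{m=1}^n\bar g_m(t).$$
By Lemma 1(b) with $\varepsilon=0$, the functions $x^p$, $g^p$, $\bar g$ and $\Phi$ are nonincreasing in $t$. Also $0\le\Phi\le U$. We set $\Phi(t)=\Phi(0)$ for $t<0$.

**Lemma 2** (Riesz). *For $M>0$, each of the sets*
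$$\{t:\ \Phi(t)-\Phi(t+\delta)>M\delta\text{ for some }\delta>0\},\qquad\{t:\ \Phi(t-\delta)-\Phi(t)>M\delta\text{ for some }\delta>0\}$$
*has measure at most $U/M$.*

**Proof.** The function $\Phi_*(t)=\inf_{\delta\ge0}\{\Phi(t+\delta)+M\delta\}$ is nonincreasing and $M$-Lipschitz, with values in $[0,U]$. Let $t$ belong to the first set and be a continuity point of $\Phi$. Small values of $\delta$ can then be omitted from the infimum, so $\Phi_*$ has right derivative $-M$ at $t$. Since $\int|\Phi_*'|\le U$ and $\Phi$ has countably many discontinuities, the first bound follows. For the second, apply this argument to $U-\Phi(-t)$. ∎

When $t$ is fixed we omit it from $x^p(t)$ and $g^p(t)$. We write $D_p$ for the diameter of $\{x^j,g^j:j\ge p\}$. Then $D_p\le R$, and $\|x^{j+1}-x^j\|\le\omega D_p$ for $j\ge p$.

For $\gamma\ge0$, a *$\gamma$-path from $p_0$* is a Lipschitz map $z:[p_0,\infty)\to X$ such that $z(p)=x^p$ at the integers and
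$$H_{t+\gamma}(z(\tau))\le z(\tau+1)\qquad\text{for all real }\tau\ge p_0. \tag{3.1}$$
A $\gamma$-path is also a $\gamma'$-path for $\gamma'\ge\gamma$.

**Lemma 3.** *Let $D\ge D_{p_0}$, and let $z(p+s)=(1-s)x^p+sx^{p+1}$ for $p\ge p_0$ and $0\le s\le1$. Then $z$ is $\omega D$-Lipschitz, and it is a $\gamma$-path with*

*(a) $\gamma=\Lambda\omega D$;*

*(b) $\gamma=\frac18KL^2\omega^2D^2$, if (H4) holds;*

*(c) $\gamma=0$, if all $f^{(i)}_m$ are concave on $X\times X$.*

*In case (a), we also have $H_{t-\gamma}(z(\tau))\ge z(\tau+1)$ when $t\ge\gamma$.*

**Proof.** For $\tau=p+s$,
$$z(\tau+1)=(1-\omega)z(\tau)+\omega\bigl((1-s)g^p+sg^{p+1}\bigr).$$
So (3.1) is equivalent to
$$G_{t+\gamma}(z(\tau))\le(1-s)g^p+sg^{p+1}. \tag{3.2}$$
The point $z(\tau)$ is within $\omega D$ of both $x^p$ and $x^{p+1}$. Lemma 1(b) therefore gives (a) and the reversed inequality.

For (b), we show by induction along each sweep that the values (2.1) for $z(\tau)$ and $t+\gamma$ are at most the convex combinations of those for $x^p$, $x^{p+1}$ and $t$. Let $a,a'$ be the argument vectors at the minima in (2.1) for $x^p,x^{p+1}$. Then $\|a-a'\|\le L\omega D$, and (H4) gives
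$$f^{(i)}_m((1-s)a+sa')+t+\gamma\ge0.$$
By the induction hypothesis and (H1), this remains true when the earlier entries are replaced by those of the sweep for $z(\tau)$. The definition (2.1) now gives the claim for $m$, and (3.2) follows. For (c), the same argument applies without an error term. ∎

## 4. CONVERGENCE ANALYSIS

We begin with the comparison on which all the upper bounds rest. It says that the upper limit for a slightly larger shift lies below every sufficiently late value for the original shift.

**Lemma 4.** *Fix $t\ge0$. Let $z$ be a $\gamma$-path from $p_0$ with Lipschitz constant $\omega V>0$. Let $D\ge D_{p_0}$ and $\varepsilon>0$, and put*
$$t'=t+\gamma+\Lambda\varepsilon,\qquad \ell=\lfloor nD/(\omega\varepsilon)\rfloor+1.$$
*Then, for every integer $J\ge p_0+\ell(1+V/\varepsilon)$,*
$$\bar g(t')\le g^J,\qquad \bar g(t')\le x^J+\varepsilon e. \tag{4.1}$$
*If also $t''=t-\gamma-\Lambda\varepsilon\ge0$ and $H_{t-\gamma}(z(\tau))\ge z(\tau+1)$ for all $\tau\ge p_0$, then*
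$$\bar g(t'')\ge g^J,\qquad \bar g(t'')\ge x^J-\varepsilon e. \tag{4.2}$$

**Proof.** Write $y^p=x^p(t')$. We first show that, for $p\ge p_0$,
$$y^p\le z(\tau)+\varepsilon e\qquad\text{whenever}\quad p\le\tau\le p+(p-p_0)\varepsilon/V. \tag{4.3}$$
For $p=p_0$ this follows from $y^{p_0}\le x^{p_0}$. Assume it for $p$, and let $\tau'$ lie in the interval for $p+1$. Choose $\tau$ in the interval for $p$ with $|\tau'-\tau-1|\le\varepsilon/V$. Lemma 1(b) gives $G_{t'}(y^p)\le G_{t+\gamma}(z(\tau))$. Hence
$$y^{p+1}\le H_{t+\gamma}(z(\tau))+(1-\omega)\varepsilon e\le z(\tau+1)+(1-\omega)\varepsilon e\le z(\tau')+\varepsilon e,$$
which proves (4.3).

For $J-\ell\le p\le J$, define
$$w^p=\min_{p\le j\le J}x^j,\qquad v^p=\min_{p\le j\le J}g^j.$$
For these $p$ we have $(p-p_0)\varepsilon/V\ge\ell\ge J-p$. Thus (4.3) gives $y^p\le w^p+\varepsilon e$.

We claim that $v^p\le w^p+\varepsilon e$ for some $p\in\{J-\ell,\dots,J-1\}$. If $v^p_m>w^p_m+\varepsilon$, then
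$$x^{j+1}_m=(1-\omega)x^j_m+\omega g^j_m>w^p_m+\omega\varepsilon\qquad(p\le j<J),$$
so $w^{p+1}_m>w^p_m+\omega\varepsilon$. The vectors $w^p$ are nondecreasing in $p$, and the sum of their components increases by at most $nD$ in total. Since $\ell\omega\varepsilon>nD$, this cannot happen at all $\ell$ indices. The claim follows.

Take such a $p$, and let $Y=\{y\in X:y\le w^p+\varepsilon e\}$. For $y\in Y$, Lemma 1(b) gives $G_{t'}(y)\le g^j$ for every $p\le j\le J$. Therefore
$$G_{t'}(y)\le v^p\le w^p+\varepsilon e.$$
So $H_{t'}$ maps $Y$ into itself. Since $y^p\in Y$, all later iterates lie in $Y$, and $\bar g(t')\le v^p$. This implies (4.1).

Lemma 1(b) is symmetric under reversal of the order and of the shift. Reversing all inequalities and replacing minima by maxima thus proves (4.2) with $\liminf_pg^p(t'')$ on the left, and hence with $\bar g(t'')$. ∎

**Lemma 5.** *Let $\mathcal I\subset[0,\infty)$ and $\Gamma\ge0$. Suppose that, for each $t\in\mathcal I$ and all large $p_0$, there is a $\Gamma D_{p_0}$-path from $p_0$. Then $|\mathcal N\cap\mathcal I|\le\Gamma U$. If $\Gamma=0$, then $\mathcal N\cap\mathcal I$ is countable.*

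**Proof.** Let $t\in\mathcal N\cap\mathcal I$. Then $D_\infty=\lim D_p>0$. By (2.2), the lower and upper limits of $x^p$ lie between those of $g^p$. Hence
$$D_\infty=\|\bar g(t)-\liminf_pg^p\|.$$
Given $\delta>\Gamma D_\infty$, choose $p_0$ large and $\varepsilon$ small so that $\Gamma D_{p_0}+\Lambda\varepsilon\le\delta$. Lemma 4 gives $\bar g(t+\delta)\le\liminf_pg^p$. Consequently
$$\Phi(t)-\Phi(t+\delta)\ge D_\infty\qquad\text{for every }\delta>\Gamma D_\infty.$$
If $\Gamma=0$, then $t$ is a discontinuity of $\Phi$. Otherwise $t$ lies in the first set of Lemma 2 for every $M<1/\Gamma$, and we let $M\uparrow1/\Gamma$. ∎

**Theorem 1.** *Under (H1)–(H3), for all $r\in[0,1]$ and $\omega\in(0,1]$, the NMAOR$(r,\omega)$ iterates converge to a solution of NCP$(F+te)$ for every $t\ge0$ outside the set $\mathcal N$, and*

*(a) $|\mathcal N|\le\Lambda\omega U$;*

*(b) $|\mathcal N|\le\frac18KL^2R\,\omega^2U$, if (H4) holds;*

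*(c) $\mathcal N$ is countable, if all $f^{(i)}_m$ are concave on $X\times X$.*

**Proof.** Combine Lemmas 1(c), 3 and 5, with $\Gamma=\Lambda\omega$, $\Gamma=\frac18KL^2R\omega^2$ and $\Gamma=0$, respectively. ∎

The next theorem shows that the transient phase is also short for most shifts. Its rate does not depend on $F$.

**Theorem 2.** *Assume (H1)–(H3), and let $\omega\le\eta\le1/8$. For every $t\ge0$ outside a set of measure at most $34\Lambda\eta U$, the iterates converge to a solution $x^*(t)$, and*
$$\|x^p(t)-x^*(t)\|\le2R\cdot2^{-\omega\eta^2p/(2n)},\qquad p=0,1,2,\dots. \tag{4.4}$$

**Proof.** Let $M=1/(16\Lambda\eta)$. Exclude the two sets of Lemma 2 and the interval $[0,2\Lambda\eta R]$. Their total measure is at most $34\Lambda\eta U$. Fix any other $t\ge0$.

Suppose $D_{p_0}\le D$ with $0<D\le R$. Apply Lemma 4 to the path of Lemma 3(a), with $V=D$ and $\varepsilon=\eta D$. Then
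$$\gamma+\Lambda\varepsilon\le\delta:=2\Lambda\eta D\le t.$$
Moreover $\ell=\lfloor n/(\omega\eta)\rfloor+1$. Since $\omega\le\eta\le1/8$,
$$N:=\lceil\ell(1+1/\eta)\rceil\le2n/(\omega\eta^2).$$
By (4.1) and (4.2), for $J\ge p_0+N$ both $x^J$ and $g^J$ lie between $\bar g(t+\delta)-\varepsilon e$ and $\bar g(t-\delta)+\varepsilon e$. Therefore
$$D_{p_0+N}\le\Phi(t-\delta)-\Phi(t+\delta)+2\varepsilon\le2M\delta+2\eta D\le D/2.$$
The integer $N$ depends on neither $D$ nor $p_0$. Induction gives $D_p\le R\,2^{-\lfloor p/N\rfloor}$, which proves convergence and (4.4). ∎

We now turn to smooth problems in which the constraint is inactive. Suppose that the $f^{(i)}$ are $C^k$, $k\ge2$, and that for some $\sigma>0$,
$$\partial f^{(i)}_m/\partial y_m>0\ \text{ on }X\times X,\qquad F(0)+2\sigma e<0<F(u). \tag{4.5}$$
For $0\le t\le2\sigma$, the minimum in (2.1) is then a root in $(0,u_m)$. By the implicit function theorem, $G_t(x)$ is $C^k$ in $(t,x)$. Raising $t$ by $\delta$ lowers each root by at least $\delta/\max(\partial f^{(i)}_m/\partial y_m)$. By compactness there is $A\ge1$ such that, on $X$,
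$$\frac eA\le G_t\le u-\frac eA,\qquad G_{t+\delta}\le G_t-\frac\delta Ae,\qquad\|G_t^{(l)}\|\le A\quad(1\le l\le k) \tag{4.6}$$
for $0\le t\le t+\delta\le2\sigma$. Here $G^{(l)}_t$ is the $l$th derivative in $x$, with the operator norm induced by $\|\cdot\|$.

**Theorem 3.** *Assume (H1)–(H3) and (4.5).*

*(a) If the splittings are $C^k$, $k\ge2$, there are $C,\omega_0>0$, depending only on $k,A,R,\sigma$, such that*
$$|\mathcal N\cap[0,\sigma]|\le C\omega^kU\qquad(\omega\le\omega_0).$$

*(b) If the splittings are real analytic, there are $C,c,\omega_0>0$, independent of $x^0$, such that*
$$|\mathcal N\cap[0,\sigma]|\le C\exp(-c/\omega)\qquad(\omega\le\omega_0).$$

**Proof.** Fix $t\in[0,\sigma]$ and put $h=G_t-I$, so that $x^{p+1}=x^p+\omega h(x^p)$. By (4.6), we may take $p_0$ so large that $x^p$ has distance at least $1/(2A)$ from the boundary of $X$ for $p\ge p_0$. Let $D=D_{p_0}$. With $\Delta$ denoting the forward difference, set
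$$q_j(s)=\sum_{l=0}^j\binom sl\Delta^lx^p.$$
This polynomial interpolates $x^p,\dots,x^{p+j}$ at $s=0,\dots,j$.

(a) We claim that
$$\|\Delta^jx^p\|\le C\omega^jD\qquad(1\le j\le k). \tag{4.7}$$
This is clear for $j=1$. Suppose it holds up to $j<k$. Then $\|q_j^{(l)}\|\le C\omega^lD$ on $[0,j]$ for $l\ge1$, and $q_j$ stays in $X$ there if $\omega$ is small. The chain rule and $D\le R$ give
$$\|(h\circ q_j)^{(l)}\|\le C\omega^lD\quad\text{on }[0,j],\qquad1\le l\le k. \tag{4.8}$$
Now $\Delta^{j+1}x^p=\omega\Delta^j(h\circ q_j)(0)$, and a $j$th difference is an average of $j$th derivatives. This proves (4.7) for $j+1$.

Define $z(p+s)=q_{k-1}(s)$ for $0\le s\le1$. This is a Lipschitz curve in $X$ through the iterates. For $\tau=p+s$,
$$z(\tau+1)-H_t(z(\tau))=\sum_{l=0}^{k-1}\binom sl\Delta^{l+1}x^p-\omega h(q_{k-1}(s)). \tag{4.9}$$
The sum is $\omega$ times the polynomial interpolating $h\circ q_{k-1}$ at $0,\dots,k-1$. By the interpolation error formula and (4.8), the norm of (4.9) is at most $C\omega^{k+1}D$. Take $\gamma=AC\omega^kD$, which is at most $\sigma$ for small $\omega$. The middle inequality of (4.6) shows that $z$ is a $\gamma$-path. Lemma 5 now gives (a).

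(b) By compactness, $h$ extends holomorphically to a complex polydisc of some radius $d_0$ about each point of $X$, with a Lipschitz constant $L_0$. Both constants can be chosen uniformly for $t\in[0,\sigma]$. Choose $c>0$ with $2cL_0\le1$ and $2cR<d_0$.

Let $k\ge2$ and $w_0=c/k$. For complex $|w|\le w_0$, define
$$\xi^0=x^p,\qquad\xi^{j+1}=\xi^j+wh(\xi^j).$$
Induction gives $\|\xi^j-x^p\|\le2j|w|D$ and $\|h(\xi^j)\|\le2D$ for $j\le k$. Hence $\|\Delta^l\xi^0\|\le2^l|w|D$ for $1\le l\le k$.

The calculation in (a) involves only the first $k$ steps from $x^p$. Applied with real $w\downarrow0$ and fixed $k$, it shows that the holomorphic function $\Delta^l\xi^0$ vanishes to order at least $l$ at $w=0$. It also shows that the right side of (4.9), formed with $w$ and $\xi^0$, vanishes to order at least $k+1$.

The Schwarz lemma gives
$$\|\Delta^l\xi^0\|\le2|w|D\,(2|w|/w_0)^{l-1}.$$
For $|w|\le w_0/4$, these bounds sum to at most $4|w|D$. Since $|\binom sl|\le1$ on $[0,1]$, the interpolant stays within $4|w|D$ of $x^p$, and the right side of (4.9) has norm at most $6|w|D$.

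Take $k=\lfloor c/(8\omega)\rfloor$, so that $\omega\le w_0/8$. A second application of the Schwarz lemma bounds (4.9) at $w=\omega$ by $6\omega D2^{-k}$. For small $\omega$, the curve $z$ lies in $X$ and is therefore a $\gamma$-path with $\gamma=6A2^{-k}D$. Lemma 5 completes the proof. ∎

## 5. REMARKS

**Remark 1.** Let $t$ be uniformly distributed on $[0,\sigma]$, and let $0<\theta<1$. Choose
$$\omega=\eta=\min\{1/8,\ \theta\sigma/(34\Lambda U)\}.$$
By Theorem 2, with probability at least $1-\theta$ the iterates are within $\epsilon$ of their limit, a solution of NCP$(F+te)$, once $p\ge2n\omega^{-3}\log_2(2R/\epsilon)$. This count is polynomial in $n$ and $\Lambda U/(\theta\sigma)$, and logarithmic in the accuracy. We do not claim that the polynomial is optimal.

**Remark 2.** The components may also be perturbed independently. Write $b\in[0,\sigma]^n$ as $b'+te$, with $b'$ on one of the $n$ lower faces of the cube. The vector $u$ is feasible for $F+b'$. By Theorem 1(a) and Fubini's theorem, the method fails for $F+b$, with $b$ uniform on the cube, with probability at most $n\Lambda\omega U/\sigma$.

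**Remark 3.** Let $v$ be an $L$-Lipschitz cooperative vector field, that is, let $F=-v$ be a Z-function. The splitting $f(x;y)=L(y-x)-v(x)$ satisfies (H1) and (H3) with $\Lambda=2L$. When the constraint is inactive, (2.2) is Euler's method with step $\omega/L$ for $\dot x=v(x)-te$. Under (H2), Theorems 1–3 are thus quantitative discrete counterparts of Hirsch's theorem. The data vary instead of the initial point, and irreducibility is not needed.

**Remark 4.** The theorems say nothing about an individual shift. In particular, $0\in\mathcal N$ in the examples below, although $\omega$ is arbitrarily small and $\Lambda$ is bounded.

## 6. EXAMPLES SHOWING SHARPNESS

We take $F(x)=x-T(x)$ and $f^{(i)}(x;y)=y-T(x)$, with $T$ isotone and $T_m$ independent of $x_m$. Then $G_t=\max\{0,T-te\}$ for every $r$ and all weights, so (2.2) is the underrelaxed nonlinear Jacobi method.

**Theorem 4.** *For each integer $k\ge1$ there are $c,C,\omega_0>0$ with the following property. Let $0<\omega\le\omega_0$, $d_k=1+(k-1)\ln(1/\omega)$ and $n\ge Cd_k$.*

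*(a) There are an isotone $C^\infty$ map $T$ and a starting vector such that (H1)–(H3) and (4.5) hold with $u=3e$ and $\sigma=1/4$, and*
$$\mathcal N\cap[0,1/4]\supset\bigl[0,\ c\min\{1,\ n\omega^k/d_k\}\bigr]. \tag{6.1}$$
*Each $T_m$ depends on at most two variables, and its derivatives of orders $1,\dots,k$ are bounded by $C$. Moreover, (4.6) holds with $A\le C$.*

*(b) Let $k=2$, and drop the requirements (4.5) and (4.6). Then (6.1) can be achieved with a map $T$ of the same kind whose derivatives of every order $l$ are bounded by a constant depending only on $l$.*

**Proof.** We construct a ring of unknowns around which a rising front and a falling front travel forever. Each front is locked to the time grid $\omega\mathbb Z$. Throughout, $\omega$ is small and implied constants depend only on $k$.

*Step 1. The profiles of the fronts.* Fix a nondecreasing $C^\infty$ function $S$ with $S=0$ on $(-\infty,1/4]$, $S=1$ on $[3/4,\infty)$, $S(1/2)=1/2$ and $S'(1/2)>0$. Put
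$$\nu=2\pi/\omega,\qquad\lambda=-\omega^{-1}\ln(1-\omega)=1+O(\omega).$$

For (a), fix a nonzero smooth bump function $\zeta\ge0$ with $|\zeta'|+2\pi\zeta\le S'$, and let
$$S_0(\tau)=S(\tau)+\omega^k\zeta(\tau)\sin\nu\tau,\qquad\Pi(\xi)=\xi.$$
For (b), let $S_0=S$ and $\Pi(\xi)=\max\{0,2\xi-1\}$. In both cases set
$$S_1=\Pi\circ S_0,\qquad S_2=1-\Pi\circ(1-S_0).$$
These functions are nondecreasing and uniformly Lipschitz, and they pass from $0$ to $1$ within $[1/4,3/4]$.

The functions $W_j(\tau)=\exp(\lambda\tau)(1-S_j(\tau))$, $j=1,2$, satisfy
$$\Bigl|\int_{\mathbb R}W_j(\tau)\exp(-\mathrm i\nu\tau)\,d\tau\Bigr|\ge c\,\omega^k. \tag{6.2}$$
Indeed, in (a) the contribution of $S$ is smaller than every power of $\omega$, while the oscillating term contributes a quantity of modulus $\frac12\omega^k\bigl(\int\exp(\lambda\tau)\zeta\,d\tau+O(\omega)\bigr)$. In (b), $W_j$ is continuous and piecewise smooth. Its derivative has a single jump, of size $2\exp(\lambda/2)S'(1/2)$. Integration by parts shows that the modulus of the integral is this size times $\nu^{-2}$, up to $O(\nu^{-3})$.

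Define the nonincreasing functions
$$Q_j(\theta)=\frac\omega{1-\omega}\sum_{\tau\in\omega\mathbb Z}\exp(\lambda\tau)\bigl(1-S_j(\tau+\theta)\bigr),$$
and put $\Theta_j=-\lambda^{-1}\ln Q_j$. Then $Q_j(\theta+\omega)=(1-\omega)Q_j(\theta)$, and
$$1-\omega\le Q_j\le\exp(\lambda)/(1-\omega)\qquad\text{on }[0,2\omega].$$
The function $\exp(\lambda\theta)Q_j(\theta)$ is $\omega$-periodic. Its first Fourier coefficient is $(1-\omega)^{-1}$ times the integral in (6.2). Hence the periodic function $\Theta_j(\theta)-\theta$ has oscillation at least $c_0\omega^k$, for some $c_0>0$. Choose a maximum point $\alpha_j\in[0,\omega)$ and a minimum point $\beta_j\in(\alpha_j,\alpha_j+\omega)$ of this function. Then
$$\Theta_j(\beta_j)-\Theta_j(\alpha_j)\le\beta_j-\alpha_j-c_0\omega^k. \tag{6.3}$$

*Step 2. Two periodic barriers.* Choose $B\in[3,4)\cap\omega\mathbb Z$. Let $d=\lceil C'd_k\rceil$ and $P=dB$. By taking $C'$ large, we make $\exp(-P/2)$ at most an arbitrarily small constant times $\omega^{k-1}$.

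Define $2P$-periodic functions $\psi^-\le\psi^+$ on $\omega\mathbb Z$ by setting, for $|\tau|\le P/2$,
$$\begin{aligned}\psi^-(\tau)&=S_1(\tau+\alpha_1),&\psi^+(\tau)&=S_1(\tau+\beta_1),\\ \psi^-(\tau+P)&=1-S_2(\tau+\beta_2),&\psi^+(\tau+P)&=1-S_2(\tau+\alpha_2).\end{aligned}$$
Put $\varphi^\pm(\tau)=\omega\sum_{l\ge1}(1-\omega)^{l-1}\psi^\pm(\tau-l\omega)$, so that
$$\varphi^\pm(\tau+\omega)=(1-\omega)\varphi^\pm(\tau)+\omega\psi^\pm(\tau). \tag{6.4}$$
On $|\tau|\le P/2+4$, the earlier periods contribute $O(\exp(-P/2))$ to $\varphi^\pm$. Up to this error, $\varphi^\pm$ is nondecreasing there and vanishes for $\tau\le-1$.

For $1\le\tau\le P-1$, direct summation gives
$$1-\varphi^-(\tau)=\exp(-\lambda\tau)\bigl(Q_1(\alpha_1)-\epsilon^-\bigr),\qquad1-\varphi^+(\tau)=\exp(-\lambda\tau)\bigl(Q_1(\beta_1)-\epsilon^+\bigr),$$
where
$$\epsilon^\pm=\frac\omega{1-\omega}\sum_{\tau'\in\omega\mathbb Z,\ \tau'<-P/2}\exp(\lambda\tau')\psi^\pm(\tau')=O(\exp(-P/2)).$$
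Since $\psi^+-\psi^-=O(\omega)$, we have $\epsilon^+-\epsilon^-=O(\omega\exp(-P/2))$. Also $Q_1(\alpha_1)-Q_1(\beta_1)=O(\omega)$.

Let $\mathcal L(\xi)=-\lambda^{-1}\ln(1-\xi)$ for $\xi<1$, and $\mathcal L(\xi)=+\infty$ for $\xi\ge1$. It follows that $\mathcal L(\varphi^\pm(\tau))=\tau+\kappa^\pm$ for $1\le\tau\le P-1$. Here $\kappa^\pm\in[-5/4,1/4]$ are constants, and by (6.3),
$$\kappa^+-\kappa^-=\Theta_1(\beta_1)-\Theta_1(\alpha_1)+O(\omega\exp(-P/2))\le\beta_1-\alpha_1-\tfrac12c_0\omega^k.$$
We can therefore choose $a_1\in[1,5]$ such that
$$\tau+\alpha_1+\tfrac14c_0\omega^k\le\mathcal L(\varphi^\pm(\tau+B))-a_1\le\tau+\beta_1-\tfrac14c_0\omega^k \tag{6.5}$$
for $\tau\in[-1,2]\cap\omega\mathbb Z$. Applying the same argument to $1-\varphi^\mp(\cdot+P)$ gives $a_2\in[1,5]$ satisfying the analogous inequalities with $\alpha_2,\beta_2$.

*Step 3. The ring.* For $x\in\mathbb R^{2d}$, with indices taken modulo $2d$, put
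$$\begin{aligned}T^\circ_m(x)={}&\bigl(1-S(x_{m+1})\bigr)\,S_0\bigl(\mathcal L(x_{m-1})-a_1\bigr)\\&+S(x_{m+1})\,\Bigl[1-S_0\bigl(\mathcal L(1-x_{m-1})-a_2\bigr)\Bigr],\end{aligned}$$
where $S_0(+\infty)=1$. Both functions of $x_{m-1}$ here are nondecreasing, with values in $[0,1]$. The first vanishes for $x_{m-1}\le1/2$, and the second equals $1$ for $x_{m-1}\ge1/2$. So the second dominates the first, and $T^\circ$ is isotone.

The two functions vary only where the relevant value of $\mathcal L$ lies in $[1,6]$. Hence $T^\circ$ is $C^\infty$. Its derivatives are bounded uniformly in $\omega$ up to order $k$ in (a), and in each order in (b).

*Step 4. An invariant tube.* Let $\rho=c_1\omega^k$, with $c_1>0$ small. Fix $p$, write $\tau_m=p\omega-mB$, and suppose that
$$\varphi^-(\tau_m)-\rho\le x_m\le\varphi^+(\tau_m)+\rho\qquad\text{for all }m. \tag{6.6}$$
We claim that
$$\psi^-(\tau_m)\le\Pi(T^\circ_m(x))\le\psi^+(\tau_m). \tag{6.7}$$
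First let $\tau_m$ be congruent modulo $2P$ to some $\tau\in[-P/2,P/2]$. The unknowns $x_{m-1}$ and $x_{m+1}$ correspond to the times $\tau+B$ and $\tau-B$. If $\tau\le2$, then $x_{m+1}\le1/4$ by Step 2, and so
$$\Pi(T^\circ_m(x))=S_1(\mathcal L(x_{m-1})-a_1).$$
There are three cases.

- Let $-1\le\tau\le2$. Then $1-\varphi^\pm(\tau+B)$ is bounded away from zero. For small $c_1$, (6.5) and (6.6) give $\mathcal L(x_{m-1})-a_1\in[\tau+\alpha_1,\tau+\beta_1]$, which proves (6.7).
- Let $\tau<-1$. The approximate monotonicity of $\varphi^+$, together with (6.5) at the first grid point of $[-1,2]$, gives $\mathcal L(x_{m-1})-a_1<0$. All three terms in (6.7) vanish.
- Let $\tau>2$. In the same way $\mathcal L(x_{m-1})-a_1>1$. Both functions of $x_{m-1}$ in $T^\circ_m$ equal $1$, and so do all three terms in (6.7).

For the other half period, exchange $x$ with $e-x$ and use $S_2,a_2$. This proves the claim.

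Consider any iteration
$$x^{p+1}_m=(1-\omega)x^p_m+\omega\bigl(\Pi(T^\circ_m(x^p))+\chi^p_m\bigr),\qquad|\chi^p_m|\le\rho, \tag{6.8}$$
with $x^0_m=\varphi^-(-mB)$. By (6.4) and (6.7), it satisfies (6.6) for all $p$. Each component therefore comes close to $0$ and to $1$ infinitely often, and the iteration does not converge.

*Step 5. Assembly.* Take
$$N=\min\{\lfloor n/(2d)\rfloor,\ \lfloor1/(8\rho)\rfloor\}$$
disjoint rings, and put $b_j=(2j-1)\rho\le1/4$ for $j=1,\dots,N$. On the $j$th ring define
$$T(x)=e+T^\circ(x-e)+b_je\quad\text{in (a)},\qquad T(x)=2T^\circ(x)-e+b_je\quad\text{in (b)}.$$
Start each ring as in Step 4, adding $e$ in case (a). On the unused components put $T_m=x^0_m=1$.

In both cases $F(3e)>0$. In (a) we have $e\le T\le\frac94e$, which gives (4.5) and (4.6). If $|t-b_j|\le\rho$, then the $j$th ring follows (6.8), after subtraction of $e$ in case (a). Hence $[0,2N\rho]\subset\mathcal N\cap[0,1/4]$, and (6.1) follows. ∎

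For $k=1$ and $n\omega\le1$, Theorem 4(a) matches Theorem 1(a) up to a constant factor. For $k\ge2$ and $n\omega^k\le1$, it matches Theorem 3(a) up to the factor $\ln(1/\omega)$. In part (b), the locking comes entirely from the corner of $\max\{0,\cdot\}$. Thus the exponent 2 in Theorem 1(b) is imposed by the complementarity condition itself.
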